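# Conventions from Short Initial Histories: Fictitious Play in Large Populations for All Symmetric Coordination Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A population of $N$ players plays a symmetric coordination game with any finite number of strategies. Each player best-replies to a private history, and in each period one random player records one more observation. Classical fictitious play can cycle in coordination games. We prove that, from initial histories of bounded size, a large population reaches a convention within $O(\log^2N)$ observations per player, with probability at least $1-1/N$. This holds for the uniform learning map and a class of conformist maps, and it needs no potential or order structure. For the uniform map we prove two more results. The order $\log^2N$ is optimal in generic games. And the critical size of the initial histories is $N^{1+o(1)}$: size $N^{1-\varepsilon}$ leads to a convention with high probability in every fixed coordination game, while in one fixed game, for all large even $N$, size $O(N\log N)$ can lead to perpetual cycling with high probability.

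## 1 Introduction

A learning process can justify Nash equilibrium only if it reaches one. Coordination games, in which every strategy is a strict best reply to itself, ought to be the easiest test, since their pure equilibria model the conventions of Lewis (1969). Fictitious play (Brown (1951), Robinson (1951)) fails this test. It converges when the game has a potential (Monderer and Shapley (1996)), or strategic complementarities with diminishing returns (see Berger (2008)). But Foster and Young (1998) found a coordination game in which two players cycle forever. Fudenberg and Kreps (1993) and Ellison (1997) regard fictitious play as a model of a large society rather than of two players. Does a large society succeed where two players fail?

Our starting point is the paper [S], which raises this doubt about small populations and proposes a model with private histories and one update per period. Its Proposition 2 asserts convergence to a convention, with probability one, when there are two strategies. Its Section 6 observes that the influence of the initial histories weakens as the population grows. We study the model with any number of strategies. Whether a convention is assured turns out to depend on how the size of the initial histories compares with the size of the population.

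Our main result, Theorem 1, covers every symmetric coordination game, under the uniform learning map or a conformist map of bounded elasticity. Suppose that the initial histories have size at most $W$, with $W+\log N$ at most a small multiple of $\sqrt N$. Then, with probability at least $1-1/N$, all players use the same strategy after $O((W+\log N)^2)$ observations per player. The constant is polynomial in the number of strategies and in the ratio of the largest to the smallest loss from miscoordination.

For the uniform map we also find the limits of this result. In generic games, the order $\log^2N$ cannot be improved. In every fixed coordination game, a convention is still reached with high probability when $W\le N^{1-\varepsilon}$. The exponent is sharp: in one fixed game, for all large even $N$, some histories with $W=O(N\log N)$ lead with high probability to perpetual cycling. In particular, convergence with probability one does not extend to all coordination games.

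If all players held the same belief, a unique best reply would reinforce itself and there would be little to prove. Private histories scatter the beliefs across the boundaries between best-reply regions, and we must show that this cannot sustain a mixed state or a cycle. We do so by counting the occasions on which a player adopts the strategy he has just recorded. A reversal of time shows that there are only logarithmically many per player. An isoperimetric inequality shows that a population which stays divided produces far more.

The closest earlier models with heterogeneous beliefs are those of Ellison (1997), Hopkins (1999) and Perepelitsa (2019). For smooth fictitious play, Fudenberg and Takahashi (2011) give conditions under which beliefs become homogeneous, and Hu et al (2023) prove convergence for continuum populations in zero-sum networks and common-payoff stars. Heterogeneous samples can stabilize miscoordination in other models (Arigapudi et al (2023)). Young (1993) covers all coordination games by giving players samples from a bounded common record. Results on sampling dynamics use risk-dominance conditions (Sandholm (2001), Oyama et al (2015)), and fast consensus is known for memoryless majority rules (Becchetti et al (2016), D'Archivio (2026)). We know of no earlier convergence theorem for fictitious play with private histories that covers all symmetric coordination games.

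Section 2 sets out the model and the counting inequality. Section 3 treats convergence and its speed, and Section 4 the size of the initial histories. Section 5 concludes. The longer proofs are in the Appendix.

## 2 The model

*Strategies and payoffs:* There are $N\ge2$ players and $d\ge2$ strategies. Strategy $a$ earns $\pi(a,b)$ against strategy $b$.

**Definition.** The game is a *coordination game* if the loss $\pi(b,b)-\pi(a,b)$ is positive whenever $a\ne b$.

We scale payoffs so that the smallest loss is $1$. Let $D$ be the smallest integer that is at least $d$ and at least the largest loss. We write $|\cdot|$ for the $\ell^1$ norm and $e_a$ for the unit vectors.

The history $h_i^t\in\mathbb Z_+^d$ counts the observations of each strategy that player $i$ holds after period $t$. Initial histories are arbitrary, subject to $|h_i^0|\le W$. With history $h$, player $i$ plays a strategy
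$$\mathrm{br}_i(h)\in\arg\max_a\sum_b\pi(a,b)h_b .$$
Ties are broken by any fixed rule, which may depend on $i$ and $h$.

The *margin* of $a$ at $h\in\mathbb R^d$ is
$$g_a(h)=\min_{a'\ne a}\sum_b[\pi(a,b)-\pi(a',b)]h_b .$$
For $y\ge0$ we have
$$g_a(h+ye_a)\ge g_a(h)+y,\qquad |g_a(h)-g_a(h')|\le D|h-h'|,\tag{1}$$
$$g_a(h)>0\ \Rightarrow\ \mathrm{br}_i(h)=a\ \Rightarrow\ g_a(h)\ge0 .\tag{2}$$
In particular, a player who plays $a$ and records $a$ continues to play $a$.

*The evolution of beliefs:* Let $n_a$ be the number of players who play $a$, and $n_{-i,a}$ the number of them other than $i$. In each period an updating player $i$ is drawn uniformly. He adds one observation to his history, and it is $a$ with probability
$$m_{i,a}=\frac{f(n_{-i,a})}{\sum_bf(n_{-i,b})}.$$
We denote the law of this process by $P$. A *round* consists of $N$ periods.

**Definition.** For $\gamma\ge1$, the learning map is *$\gamma$-majoritarian* if $f(0)=0<f(1)$ and
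$$\frac{n+1}{n}\le\frac{f(n+1)}{f(n)}\le\Big(\frac{n+1}{n}\Big)^{\gamma}\qquad(n\ge1).$$

The *uniform* map of [S] is $f(n)=n$: the updating player records the strategy of a random opponent. With $f(n)=n^\gamma$ and $\gamma>1$, he gives extra attention to common strategies.

**Definition.** A *convention* is a state in which all players play the same strategy. We write $T$ for the first period at which a convention holds.

A convention is a strict Nash equilibrium. Once reached it is never left, and all beliefs converge to it.

**Definition.** Player $i$ is *pivotal* for $a$ if $\mathrm{br}_i(h_i)\ne a$ and $\mathrm{br}_i(h_i+e_a)=a$. A *conversion* occurs when the updating player records a strategy for which he is pivotal. We write $X_t$ for the number of conversions in the first $t$ periods.

*An auxiliary process:* Let $Q$ be the law of the process in which the updating player counts himself among the population. He then records $a$ with probability
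$$m_a(n)=f(n_a)/F(n),\qquad F(n)=\sum_bf(n_b).$$
Lemma 1 in the Appendix transfers estimates from $Q$ to $P$.

Call $a$ *leading* if $n_a=\max_bn_b$. The ratio $f(n)/n$ is nondecreasing and $f(n)/n^\gamma$ is nonincreasing. Hence, for $a$ leading and any $b$ in use,
$$m_a\ge\frac{n_a}N\ge\frac1d,\qquad \frac{m_b}{n_b}\le\frac{m_a}{n_a}\le\frac dN,\qquad d^{-\gamma}f(N)\le F(n)\le f(N).\tag{3}$$

**Proposition 1.** *For every coordination game, every $\gamma$-majoritarian map and all initial histories,*
$$E_Q\big[(1+1/N)^{X_t}\big]\le d^\gamma(t+1)^{d-1}.$$
*Consequently,*
$$Q[X_t\ge x]\le d^\gamma(t+1)^{d}e^{-x/(2N)}.\tag{4}$$

*Proof.* For each strategy $a$, draw in advance an infinite list of independent uniform players. The $k$th observation of $a$ will go to the $k$th player on list $a$. For $K\in\mathbb Z_+^d$, let $Y_i(K)$ be the vector whose coordinate $a$ counts the appearances of $i$ among the first $K_a$ entries of list $a$. Let $h(K)$ be the state with histories $h_i^0+Y_i(K)$, and let $n(K)$ be its strategy counts.

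Given the lists, run a walk $K^t$ from $K^0=0$ that moves from $K$ to $K+e_a$ with probability $m_a(n(K))$. The next unread entry of each list is uniform and independent of the past. Therefore $h(K^t)$ has law $Q$.

Write $a_s$ for the strategy recorded in period $s$, put $n^s=n(K^s)$, and define
$$J_t=\prod_{s=1}^t\frac{m_{a_s}(n^s)}{m_{a_s}(n^{s-1})}.$$
The product of the denominators is the probability of the path, given the lists. Hence
$$E[J_t\mid\text{lists}]\le\sum_{|K|=t}R(K),$$
where $R(K)$ is the sum of $\prod_sm_{a_s}(n^s)$ over all increasing lattice paths from $0$ to $K$. Splitting on the last step gives
$$R(0)=1,\qquad R(K)=\sum_{a:\,K_a\ge1}m_a(n(K))\,R(K-e_a).$$
The coefficients sum to at most one, so $R\le1$ by induction. Thus $E_Q[J_t]\le(t+1)^{d-1}$.

When $a$ is recorded, $n_a$ rises by one if there is a conversion and is otherwise unchanged. A conversion multiplies $f(n_a)$ by at least $1+1/N$. By (3),
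$$J_t=\frac{F(n^0)}{F(n^t)}\prod_{s=1}^t\frac{f(n^s_{a_s})}{f(n^{s-1}_{a_s})}\ge d^{-\gamma}(1+1/N)^{X_t}.$$
This proves the first claim, and Markov's inequality gives (4). ∎

Proposition 1 is a discrete counterpart of the volume arguments used for deterministic game dynamics (Hofbauer and Sigmund (1998), Swenson et al (2018)). Comparing a path with its reversal is familiar from statistical physics (Crooks (1999)), and lists drawn in advance appear in Diaconis and Fulton (1991). Here the lists reduce the dimension of the state from $Nd$ to $d$, which is what makes the bound useful.

## 3 Symmetric coordination games and learning a convention

Consider traders who may use any of $d$ currencies. Offering currency $a$ to someone who expects $b$ causes a loss, and these $d(d-1)$ losses need bear no relation to one another. With three or more currencies, there is in general no potential, and no ordering of the currencies makes best replies monotone.

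**Theorem 1.** *For each $\gamma\ge1$ there is a constant $C_\gamma$ with the following property. Take any coordination game, any $\gamma$-majoritarian map and any initial histories of size at most $W$. Put $\kappa=C_\gamma D^7$. Then*
$$P[T>rN]\le e^{-\sqrt r/\kappa}\qquad\text{whenever}\qquad \kappa^2(W+\log N)^2\le r\le N .$$

*Proof.* See Appendix 6.3. ∎

The two ends of the range of $r$ give the following.

**Corollary 1.** *In the setting of Theorem 1, suppose that $\kappa(W+\log N)\le\sqrt N$. With probability at least $1-1/N$, a convention is reached within $\kappa^2(W+\log N)^2$ rounds. The probability that none is ever reached is at most $e^{-\sqrt N/\kappa}$.*

To see where the time scale comes from, note that after $\tau$ rounds histories differ by about $\sqrt\tau$ observations. If the population is still divided, a fraction of order $1/\sqrt\tau$ is pivotal. Staying divided for $\tau$ rounds therefore produces about $\sqrt\tau$ conversions per player. Proposition 1 allows only about $d\log N$.

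This is the true time scale in the worst case. The hypothesis of the next result holds generically, and in every $2\times2$ coordination game.

**Proposition 2.** *Take the uniform map and a coordination game in which $\pi(a,b)\ne\pi(a',b)$ for all $b$ and all $a\ne a'$. There are $c>0$ and, for each $N$, initial histories of size one such that $P[T\le cN\log^2N]\to0$ as $N\to\infty$.*

*Proof.* See Appendix 6.4. ∎

Section 4 of [S] considers asymmetric games in which only the active player learns, and players carry the strategy so learned into the passive role. Only the active player's payoffs then affect the dynamics. Theorem 1 applies whenever those payoffs form a coordination game.

## 4 Population size and initial conditions

Some restriction on the initial histories is necessary. For the uniform map, the critical size is that of the population, up to a factor $N^{o(1)}$.

**Theorem 2.** *Let the learning map be uniform.*

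*(i) For every coordination game and every $\varepsilon>0$ there is $c>0$ such that, for all large $N$ and all initial histories of size at most $N^{1-\varepsilon}$,*
$$P[T=\infty]\le\exp(-N^c).$$

*(ii) There are a coordination game with $240$ strategies and a constant $C$ with the following property. For every large even $N$, there are initial histories of size at most $CN\log N$ such that, with probability at least $1-1/N$, no strategy is ever used by more than half of the players and beliefs do not converge.*

*Proof.* See Appendices 6.5 and 6.6. ∎

The threshold arises because a player does not observe himself. Over $\tau$ rounds this biases his history by about $\tau/N$ observations, against a sampling error of about $\sqrt\tau$. The bias therefore matters only after about $N^2$ rounds.

Initial histories of size $W$ can keep two groups apart for about $W^2$ rounds. If $W$ is much smaller than $N$, the groups merge before the bias matters. If $W$ is much larger, the bias takes over first, and in a suitable game it keeps them apart forever.

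## 5 Conclusion

A large population that starts with short histories and samples uniformly reaches a convention, with high probability, in every symmetric coordination game. It needs no mistakes, forgetting or common record. From bounded histories it takes $O(\log^2N)$ observations per player. The guarantee survives for histories of size $N^{1-\varepsilon}$ and can fail at size $O(N\log N)$.

We have not determined what happens between these two sizes, or which convention is selected. Our class of learning maps also does not include the random sampling map of [S] with samples of three or more. These questions, and observation on sparse networks, remain for future work.

## 6 Appendix

### 6.1 Details of the dynamics

The letters $c$ and $C$ denote positive constants that may change from line to line. In 6.1–6.3 they depend at most on $\gamma$.

We use the following Chernoff bounds. A sum $S$ of independent indicators satisfies $\Pr[S\ge2\mu]\le e^{-\mu/3}$ if $ES\le\mu$, and $\Pr[S\le\mu/2]\le e^{-\mu/8}$ if $ES\ge\mu$. If successive trials each have conditional success probability at least $p$, the probability of at least $k$ trials and at most $kp/2$ successes is at most $e^{-kp/8}$. We also use that every atom of a Poisson distribution with mean $\mu$ is at most $1/\sqrt\mu$.

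**Lemma 1.** *If $N\ge2\gamma d$ and the event $\mathcal E$ depends on the first $t$ periods, then*
$$P[\mathcal E]\le\exp(2\gamma^2d^2t/N^2)\,Q[\mathcal E]^{1/2}.$$

*Proof.* Suppose that the updating player plays $a$, and put $\theta=1-f(n_a-1)/f(n_a)$. Then $0\le\theta\le\gamma/n_a$. The likelihood ratio of $P$ to $Q$ for recording $b$ is
$$\frac{1-\theta\,\mathbb I[b=a]}{1-\theta m_a}.$$
By (3), $\theta m_a\le\gamma d/N\le1/2$. Under $Q$ the ratio has mean one and variance at most $4\theta^2m_a\le4\gamma^2d/(Nn_a)$.

After averaging over the updating player, its conditional second moment is at most $1+4\gamma^2d^2/N^2$. Multiply over the periods and apply the Cauchy–Schwarz inequality. ∎

**Lemma 2.** *Let $t\ge1$ and $|K|\le t$. Any event concerning $(Y_i(K))_i$ has probability at most $(e\sqrt t)^d$ times its probability when the $Y_i(K)$ are replaced by independent copies of a vector $Z$ with independent Poisson coordinates of means $K_b/N$.*

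*Proof.* Conditional on their sum being $K$, the Poisson vectors have the law of $(Y_i(K))_i$. A Poisson variable with integer mean $k\ge1$ equals $k$ with probability at least $1/(e\sqrt k)$. ∎

### 6.2 From a large majority to a convention

**Definition.** A state is *tipped* if, for some $a$, at most $N/(10D)$ players have $g_a(h_i)\le8D^2$.

**Lemma 3.** *Let $N\ge5$. From a tipped state whose histories have size at most $H$,*
$$P[T>u]\le e^{-N/(60D)}+N\exp\Big(\frac H2-\frac u{5DN}\Big)\qquad(u=1,2,\dots).$$

*Proof.* Let $a$ be as in the definition. In each period draw an independent uniform $U\in[0,1]$, and let the updating player $i$ record $a$ exactly when $U\le m_{i,a}$.

Attach to each player a walk $S_i$ that starts at $0$ and moves only when he updates. Its step is $+1$ if $U\le1-1/(4D)$, and $-D$ otherwise. The step sequences of different players are independent. Since $D\ge2$,
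$$E\,e^{-\text{step}/(2D)}=\Big(1-\frac1{4D}\Big)e^{-1/(2D)}+\frac{e^{1/2}}{4D}\le1-\frac1{5D}.\tag{5}$$
By the maximal inequality, a walk ever falls to $-8D^2$ or below with probability at most $e^{-4D}\le1/(20D)$. Except with probability $e^{-N/(60D)}$, at most $N/(10D)$ walks do so.

On this event we claim that, at all times, $g_a(h_i)\ge g_a(h_i^0)+S_i$ for every $i$. If this holds now, at most $N/(5D)$ players do not play $a$. Applying (3) to the opponents of $i$ gives
$$m_{i,a}\ge\frac{n_{-i,a}}{N-1}\ge1-\frac1{4D}.$$
By (1), the claim then holds in the next period.

Finally, $g_a(h_i^0)\ge-DH$. By (5), the probability that $S_i\le DH$ after $u$ periods is at most $e^{H/2}(1-1/(5DN))^u$. Sum over $i$. ∎

### 6.3 Proof of Theorem 1

Let $\tau$ be an integer with
$$\tau\le N,\qquad\sqrt\tau\ge C_0D^6(W+\log N),\tag{6}$$
where $C_0$ is large. Put $t=N\tau$ and $q=c_0/(D^3\sqrt\tau)$, where $c_0$ is a small absolute constant. We first show that a divided population contains many pivotal players. We then compare the resulting number of conversions with Proposition 1.

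**I - Counting pivotal players.**

**Lemma 4.** *Except with probability $\exp(-c\sqrt\tau/D^3)$, the lists have the following property. If $|K|\le t$, $K_a\ge t/(8D^2)$, strategy $a$ is leading in $h(K)$, and $h(K)$ is not tipped, then at least $qN$ players are pivotal for $a$ in $h(K)$.*

*Proof.* Fix $K$ and $a$, and pass to the Poisson model of Lemma 2. The means $\lambda=K/N$ satisfy $|\lambda|\le\tau$ and $\lambda_a\ge\tau/(8D^2)$. Put $\epsilon=1/(10D)$ and $\beta=\Pr[g_a(Z)>0]$.

Condition on all coordinates but $Z_a$. By (1) and (6),
$$\Pr\big[|g_a(Z)|\le DW+8D^2\big]\le\frac{2DW+16D^2+1}{\sqrt{\lambda_a}}\le\frac\epsilon8 .$$
So for every player, the probability of playing $a$ and the probability of having margin above $8D^2$ are both within $\epsilon/8$ of $\beta$.

If $\beta\le\epsilon/4$, then $n_a\le\epsilon N$, and so $a$ is not leading, except with probability $e^{-\epsilon N/6}$. If $\beta\ge1-\epsilon/4$, the state is tipped except with the same probability.

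In the remaining case, fix $i$ and put
$$G(z)=g_a(h_i^0+z),\qquad\phi(z)=\mathbb I[\mathrm{br}_i(h_i^0+z)=a].$$
Then $\operatorname{Var}\phi(Z)\ge\epsilon/16$. We show that $i$ is pivotal with probability at least $2q$. The first step is a discrete isoperimetric inequality of a standard kind (see Bobkov and Götze (1999)), which we prove directly.

Let $Y$ be Poisson with mean $\mu\le\tau$ and atoms $p(k)$. Then
$$E[Y-\mu;\,Y>k]=E[\mu-Y;\,Y\le k]=\mu p(k).$$
Consider the tail $\{Y>k\}$ if $k\ge\mu$, and the tail $\{Y\le k\}$ otherwise. It has at most $\sqrt\mu+1$ atoms within distance $\sqrt\mu$ of $k$, each at most $p(k)$. By the identity and Markov's inequality, the rest has mass at most $\sqrt\mu\,p(k)$. Thus
$$\Pr[Y\le k]\Pr[Y>k]\le3\sqrt\tau\,p(k).$$
Let $Y'$ be an independent copy of $Y$. For any $\psi$ with values in $\{0,1\}$,
$$\operatorname{Var}\psi(Y)\le\sum_{k:\,\psi(k)\ne\psi(k+1)}\Pr[Y\le k<Y']\le3\sqrt\tau\,\Pr[\psi(Y+1)\ne\psi(Y)].$$

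The Efron–Stein inequality bounds $\operatorname{Var}\phi(Z)$ by the sum over $b$ of its expected variance in $Z_b$ alone. By (1) and (2), $\phi(z+e_b)\ne\phi(z)$ implies $|G(z)|\le D$. Therefore
$$\Pr[|G(Z)|\le D]\ge\frac{\operatorname{Var}\phi(Z)}{3D\sqrt\tau}\ge\frac1{480D^2\sqrt\tau}.\tag{7}$$

Now fix all coordinates but $y=Z_a$, and let $p$ denote the atoms of $Z_a$. At most $3D$ values of $y$ give $|G|\le D$. Take one of them with $|y-\lambda_a|\le\lambda_a/(16D)$.

By (6), $\lambda_a\ge32D^2$, so $y\ge D+1$. By (1) and (2), there is a unique value $y^*$ at which $i$ is pivotal, and $|y-y^*|\le2D$. Every integer $j$ between $y$ and $y^*$ satisfies $|j/\lambda_a-1|\le1/(8D)$. Since $p(j)/p(j-1)=\lambda_a/j$, we get $p(y)\le\frac43p(y^*)$. Chebyshev's inequality bounds the other values of $y$, and so
$$\Pr[|G(Z)|\le D]\le4D\Pr[i\text{ is pivotal for }a]+\frac{256D^2}{\lambda_a}.$$
By (6), the last term is at most half the lower bound in (7). Hence $i$ is pivotal with probability at least $2q$. Fewer than $qN$ players are pivotal with probability at most $e^{-qN/4}$.

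Since $N\ge\tau$, the failure probability in all three cases is at most $\exp(-c\sqrt\tau/D^3)$. Lemma 2 and a union bound over $(K,a)$ multiply it by at most $N^{CD}$, which (6) absorbs. ∎

**II - Reaching a tipped state.** Work under $Q$, and let $\mathcal E$ be the event that no state up to period $t$ is tipped. In each period, reveal the recorded strategy before the updating player.

By (3), except with probability $e^{-t/(8D)}$, a leading strategy is recorded in at least $t/(2D)$ periods. In at most $D(t/(8D^2)+1)\le t/(4D)$ periods, the recorded strategy has previously been recorded fewer than $t/(8D^2)$ times.

Thus, on $\mathcal E$ and outside the exceptional events, there are at least $t/(4D)$ periods in which at least $qN$ players are pivotal for the recorded strategy. Any such period gives a conversion with conditional probability at least $q$. Except with a further probability $e^{-qt/(32D)}$, we therefore have $X_t\ge qt/(8D)$. But (4) gives
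$$Q\big[X_t\ge qt/(8D)\big]\le d^\gamma(t+1)^d\exp\Big(-\frac{c_0\sqrt\tau}{16D^4}\Big).$$
Collecting these bounds and using (6), we get $Q[\mathcal E]\le\exp(-c\sqrt\tau/D^4)$. The factor in Lemma 1 is at most $e^{2\gamma^2D^2}$, which (6) also absorbs. Hence
$$P[\mathcal E]\le\exp(-c\sqrt\tau/D^4).$$

**III - Reaching a convention.** Except with probability $Ne^{-\tau/3}$, all histories up to period $t$ have size at most $W+2\tau\le3\tau$. Apply Lemma 3 at the first tipped state, with $H=3\tau$ and $u=10DN\tau$. This gives
$$P[T>11DN\tau]\le\exp(-c\sqrt\tau/D^4).$$
Given $r$ as in the theorem, take $\tau=\lfloor r/(11D)\rfloor$. If $C_\gamma$ is large enough, then (6) holds and $c\sqrt\tau/D^4\ge\sqrt r/\kappa$. ∎

### 6.4 Proof of Proposition 2

From now on, constants may depend on the game. Put $\tau=\lceil c_1\log^2N\rceil$, with $c_1$ small, and $t=N\tau$.

**I - Choosing the initial histories.** Give the first $k$ players the history $e_1$ and the others $e_2$. Let $\beta^k(\lambda)$ be the expected vector of strategy frequencies after independent Poisson counts with means $\lambda$ are added to each history. Interpolate linearly to real $k\in[0,N]$, and define
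$$\lambda^0=0,\qquad\lambda^{s+1}=\lambda^s+\beta^k(\lambda^s)/N .$$
The number $\beta_1^k(\lambda^t)$ is continuous in $k$. It equals $0$ at $k=0$ and $1$ at $k=N$. Choose $k$ at which it equals $1/2$, and start the population from the histories given by $\lfloor k\rfloor$.

**II - Following the recursion.** For a bounded function $\phi$ of a Poisson vector,
$$\partial_{\lambda_b}E\phi(Z)=E[\phi(Z+e_b)-\phi(Z)].$$
One observation changes a best reply only if two strategies have total payoffs within $D$ of each other. By hypothesis, the coordinate of $Z$ with the largest mean enters their difference with a nonzero coefficient. The bound on Poisson atoms therefore gives
$$|\partial_{\lambda_b}\beta^k(\lambda)|\le C/\sqrt{1+|\lambda|}.$$

Under $Q$, two events have probability tending to one. By Lemma 2 and Hoeffding's inequality, $|n(K)/N-\beta^k(K/N)|\le N^{-1/3}$ for all $|K|\le t$. By Azuma's inequality, the martingale part of $K^s/N$ has norm at most $N^{-1/3}$ for all $s\le t$.

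Both $K^s/N$ and $\lambda^s$ have norm $s/N$. On these events their distance $\Delta_s$ satisfies
$$\Delta_s\le(1+\tau)N^{-1/3}+\sum_{p<s}\frac{C\Delta_p}{N\sqrt{1+p/N}}.$$
Gronwall's inequality gives $\Delta_t\le(1+\tau)N^{-1/3}e^{C\sqrt\tau}$, which tends to zero if $c_1$ is small. Thus $n_1^t/N\to1/2$ in probability. Conventions are absorbing, so $Q[T\le t]\to0$. Lemma 1 gives the same under $P$. ∎

### 6.5 Proof of Theorem 2(i)

Constants may also depend on $\varepsilon$. Call an event *negligible* if its probability is at most $\exp(-N^c)$ for large $N$. All such bounds below are uniform, so we may take unions of polynomially many of these events.

Fix an integer $L\ge2$ with $L/(L+3)\ge1-\varepsilon$, and put
$$\rho=N^{1/(L+3)},\qquad\ell_k=\rho^{L-k},\qquad u_k=\lfloor N\ell_k^2\rfloor,\qquad t=2u_0 .$$
Then $W\le\ell_0$, $\ell_L=1$ and $N=\rho^3\ell_0$. Over this horizon, Lemma 1 can still transfer (4), but it is too costly for the count of pivotal players. We make that count directly under $P$, one scale at a time.

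**I - Lists for the original process.** Slow the process down as follows. In each period draw an observed player and an updating player, independently and uniformly. If they coincide, the period is *void* and nothing is recorded. Deleting the void periods gives $P$.

Given the past and the observed player's strategy, the updating player is uniform. We may therefore read him from that strategy's list. Let $K^s$ count the strategies drawn up to period $s$, void periods included. Then $h_i^s$ equals $h_i^0+Y_i(K^s)$ less the observations that $i$ lost in void periods.

For $u_0\le s<2u_0$, put $s_0=0$, $s_k=s-u_k$ for $0<k<L$, and $s_L=s$. The $k$th *window* of $s$ is $(s_k,s_{k+1}]$. It has at most $2N\ell_k^2$ periods.

Periods are void independently with probability $1/N$. Outside a negligible event, there are at most $4\ell_0^2$ void periods in all, and at most $4\ell_k^2$ in every $k$th window. In that case,
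$$\text{at most }4\rho^2\ell_{k+1}\text{ players lose }\ell_{k+1}\text{ or more observations in a }k\text{th window.}\tag{8}$$

**II - The largest scale.** Apply Chebyshev's inequality, the Chernoff bound and Lemma 2, and take a union over $|K|\le t$. Outside a negligible event, for every such $K$, all but $N/(20D)$ players have $|Y_i(K)-K/N|\le C\ell_0$. Only $o(N)$ players lose $\ell_0$ or more observations. Hence, at every $s\le t$, all but $N/(10D)$ players satisfy
$$|h_i^s-K^s/N|\le C\ell_0 .$$

Suppose that $a$ is leading at $s$ and the state is not tipped. Then one of these players has $g_a\ge0$, and one has $g_a\le8D^2$. By (1), there is a constant $C_1\ge2D$ such that
$$|g_a(h_i^0+K^s/N)|\le C_1\ell_0\quad\text{for every }i.\tag{9}$$

**III - Passing to smaller scales.** Put $\eta=1/(24LD^2)$. Say that $a$ is *recent* at $s$ if, for every $k<L$, it was drawn at least $\eta N\ell_k^2$ times in the $k$th window of $s$.

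We claim that the following holds outside a negligible event. Whenever $a$ is leading and recent at $s$ and the state is not tipped, at least $c\rho^3$ players are pivotal for $a$.

Define
$$\mathcal G_k=\big\{i:\ |g_a(h_i^{s_k}+(K^s-K^{s_k})/N)|\le C_1\ell_k\big\}.$$
We show inductively that $\mathcal G_k$ has at least $c_k\rho^3\ell_k$ members for $k<L$, with constants $c_k>0$. For $k=0$ this is (9).

Condition on the first $s_k$ periods. Fix candidate values $K'$ for $K^{s_{k+1}}-K^{s_k}$ and $K''$ for $K^s-K^{s_{k+1}}$, with $K'_a\ge\eta N\ell_k^2$. We do not condition on these values being realized. They determine a candidate set $\mathcal G_k$, which we suppose has the stated size. Let $Y_i'$ count the appearances of $i$ among the next $K'_b$ entries of each list $b$.

For $i\in\mathcal G_k$, put $x=h_i^{s_k}+K''/N$, and replace $Y_i'$ by a Poisson vector $Z$ with means $\lambda=K'/N$. With probability at least $1/2$, we have $\sum_{b\ne a}|Z_b-\lambda_b|\le C\ell_k$. In that case, by (1), $g_a(x+Z)$ vanishes at a real value $y_0$ of $Z_a$ with $|y_0-\lambda_a|\le C\ell_k$.

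Since $\eta\ell_k^2\le\lambda_a\le2\ell_k^2$, Stirling's formula gives mass at least $c/\ell_k$ to every integer within $\ell_k$ of $y_0$. Thus
$$\Pr\big[|g_a(x+Z)|\le D\ell_{k+1}\big]\ge c\,\ell_{k+1}/\ell_k .$$
When $k=L-1$, we have $K''=0$, and one integer within distance $1$ of $y_0$ makes the history $x+Z$ pivotal. The same lower bound then holds for being pivotal.

By the Chernoff bound and Lemma 2, at least $c\rho^3\ell_{k+1}$ players have the corresponding property with $Y_i'$ in place of $Z$, outside a negligible event. A union bound covers all $(s,a,k,K',K'')$, and hence the realized values.

Discard the players in (8), who are a vanishing fraction of these. If $k<L-1$, the others belong to $\mathcal G_{k+1}$, because $C_1\ge2D$. If $k=L-1$, the others lost no observation in the window and are pivotal. This proves the claim.

**IV - Counting conversions.** Outside a negligible event, at least $u_0/(2D)$ of the times $s\in[u_0,2u_0)$ are followed by the draw of a leading strategy.

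For each $k<L$, divide this range into at most $2u_0/u_k$ blocks of length at most $u_k$. In each block, discard the first $\lceil2\eta u_k\rceil$ draws of each strategy. In total we discard at most $6LD\eta u_0=u_0/(4D)$ draws. The strategy of any remaining draw occurred at least $2\eta u_k$ times in the preceding $u_k$ periods, for every $k<L$. It is therefore recent, since $u_{k+1}=o(u_k)$.

Suppose that no state up to $t$ is tipped. By Step III, at least $u_0/(4D)$ periods then give a conversion with conditional probability at least $c\rho^3/N=c/\ell_0$. Here we use that a pivotal player does not play the drawn strategy, so his update is never void. Outside a negligible event, there are at least $cN\ell_0$ conversions.

Deleting void periods only brings conversions forward. By (4) and Lemma 1,
$$P[X_t\ge cN\ell_0]\le N^C\exp\big(C\ell_0^2/N-c'\ell_0\big),$$
which is negligible because $\ell_0=o(N)$. So a tipped state is reached outside a negligible event. Lemma 3, with $u\to\infty$, completes the proof. ∎

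### 6.6 Proof of Theorem 2(ii)

**I - The game.** Put $M=120$ and $\zeta=1/16$, and define $V$ by
$$\zeta\sum_{j=1}^{M-3}(8/9)^j+V(8/9)^{M-2}=1 .$$
Then $V>\frac12(9/8)^{118}>10^5$. A strategy is a pair $(\sigma,k)$, with a *colour* $\sigma=\pm1$ and a *label* $k$ modulo $M$.

Let $B_{kk}=0$, $B_{k+1,k}=1$ and $B_{k-1,k}=-V$, and let all other entries of $B$ be $-\zeta$. Let $E_{kk}=3$, and $E_{kl}=-1$ for $k\ne l$. Set
$$\pi\big((\sigma,k),(\sigma',l)\big)=B_{kl}+\sigma\sigma'E_{kl}.$$
Each strategy earns $3$ against itself, and every other strategy earns at most $2$ against it. So this is a coordination game.

Take $N$ large and even, and put $\nu=4/(N-1)$. Let $B'$ be $B$ with $\nu$ added to each off-diagonal entry. Let $\alpha>0$ solve
$$(\zeta-\nu)\sum_{j=1}^{M-3}\alpha^{-j}+(V-\nu)\alpha^{-(M-2)}=1+\nu .\tag{10}$$
Then $\alpha\to9/8$ as $N\to\infty$.

**II - The initial histories.** In this subsection time $t$ is measured in rounds, and play starts at $t_*=1.05N$. Assign each player $i$ a colour $\sigma_i$, half of them each way.

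We invent a past on $(0,t_*)$. Put $t_r=\alpha^rN$ for $r\le0$, and let every player use his own colour and change to label $r$ at time $t_r$. Let $v_j(t)\in\mathbb R^M$ record the time that player $j$ has spent on each label, including this past. Let $\bar v$ be the average of the $v_j$.

As long as all players keep their colours,
$$h_i(t)=\omega\sum_le_{(-\sigma_i,l)}+\frac1{N-1}\sum_{j\ne i}\sum_lv_{j,l}(t)\,e_{(\sigma_j,l)}+\xi_i(t).\tag{11}$$
At $t_*$ this defines the initial history, with $\xi_i(t_*)$ a rounding error and $\omega=\lceil C_2N\log N\rceil$ for a large constant $C_2$. Its size is $O(N\log N)$. After $t_*$, the increments of $\xi_i$ are the martingale increments of $h_i$.

Freedman's (1975) inequality states that a martingale starting at zero, with increments bounded by $1$ and total conditional variance at most $t$, ever exceeds $x$ in absolute value with probability at most $2\exp(-x^2/(2t+2x))$. Apply it to each coordinate, with $x=4\sqrt{t\log t}$, for every integer $t\ge N$. With probability at least $1-1/N$,
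$$|\xi_i(t)|\le10M\sqrt{t\log t}\qquad\text{for all }i\text{ and all }t\ge t_* .\tag{12}$$
We assume (12). The rest of the argument is deterministic.

**III - Best replies.** Use (11) and $\sum_{j\ne i}\sigma_j=-\sigma_i$. Up to a term common to all strategies, the payoff of $(\sigma,k)$ against $h_i(t)$ is
$$(B\bar v)_k+\sigma\sigma_i\Gamma_k,\qquad\Gamma_k=(M-4)\omega+\frac{t-4\bar v_k}{N-1},$$
with an error of at most $\Delta+(V+3)|\xi_i|$. Here
$$\Delta=\frac V{N-1}\max_j|v_j-\bar v|+\frac3{N-1}\sum_j|v_j-\bar v| .$$

Define the *scores* $U=B'\bar v$. The quantity $(B\bar v)_k+\Gamma_k$ differs from $U_k$ by a term independent of $k$. We obtain the following rule.

(R) If all errors are at most $y$ and all $\Gamma_k$ exceed $y$, every player keeps his colour and uses a label whose score is within $2y$ of the highest.

Let $y_r$ be the value of $20M(V+3)\sqrt{t\log t}$ at $t=\alpha^{r+2}N$. Since $\sqrt\alpha>1.05$,
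$$\sum_{p=0}^ry_p\le21y_r,\qquad\sum_{r\ge0}\frac{y_r}{\alpha^rN}=o(1).\tag{13}$$
If $C_2$ is large, then also
$$\omega+\frac t{2N}>y_r\qquad\text{for }t\ge\max(N,\alpha^{r-1}N).\tag{14}$$
Indeed, $y_r\le C\sqrt{t\log t}$ in this range. The left side is at least $\sqrt{2C_2t\log N}$, which suffices for $t\le N^3$. For $t\ge N^3$ it is at least $t^{2/3}/2$.

**IV - The cycle.** We prove by induction over time that colours never change and that labels follow this pattern.

- For each $r\ge1$ there is a *handover*, during which only labels $r-1$ and $r$ are used. In it, $U_r-U_{r-1}$ rises from $-3y_r$ to $3y_r$, passing zero at a time $t_r$. It lasts at most $6y_r$ and raises $\Delta$ by at most $y_r/100$.
- Between handovers $r$ and $r+1$, everyone uses label $r$. Before the first handover, everyone uses label $0$.
- Each phase length $\delta_r=t_{r+1}-t_r$ is within one per cent of $(\alpha-1)\alpha^rN$.

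Suppose that the pattern has held so far, and that the current phase has not overrun its allowed length. Let $r$ index the latest handover to have begun, with $r=0$ if there is none. Constants in $O(\cdot)$ do not depend on $r$ or $N$.

*Rule (R) applies with $y=y_r$.* The quantity $\Delta$ starts at zero and changes only in handovers, so $\Delta\le y_r/4$ by (13). With (12), all errors are at most $y_r$. The share of any label in $\bar v$ is at most
$$\frac{1.01}{0.99}\cdot\frac{1-\alpha^{-1}}{1-\alpha^{-M}}+o(1)<\frac18 .$$
Hence $\Gamma_k\ge\omega+t/(2N)>y_r$ by (14). Scores change by $O(1/N)$ within a period, which the gap between $2y_r$ and $3y_r$ absorbs.

*No other label intervenes.* While everyone uses label $p$, we have $\dot U_k=B'_{kp}$. So $U_p$ is constant, $U_{p+1}$ rises at rate $1+\nu$, $U_{p-1}$ falls at rate $V-\nu$, and every other score falls at rate $\zeta-\nu$.

By (10), the score of the current label is zero throughout the invented past. The handovers so far have total length $O(y_r)$, so that score has remained $O(y_r)$.

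At handover $r$, each label other than $r-1$ and $r$ has fallen at rate $V-\nu$ for a full phase since its last use. It has not risen since, apart from changes of $O(y_r)$. It therefore trails by at least $c\alpha^rN$, and (R) excludes it. After the handover, $U_{r-1}$ trails by at least $3y_r$ and falls. Thus everyone uses label $r$ until $U_{r+1}$ comes within $3y_{r+1}$ of $U_r$. The same description is valid at $t_*$, where all other labels trail label $0$ by at least $cN$.

*Handovers are short.* Let $\varphi$ be the fraction of players using label $r$ during handover $r$. Then
$$\frac d{dt}(U_r-U_{r-1})=(1-\varphi)(1+\nu)+\varphi(V-\nu)\ge1+(V-2)\varphi .$$
So the handover lasts at most $6y_r$, and $\int\varphi\,dt\le6y_r/(V-2)$ over it. Each $|v_j-\bar v|$ grows at rate at most $2$, and their average grows at rate at most $4\varphi$. Hence $\Delta$ rises by at most
$$\frac{12Vy_r}{N-1}+\frac{72Ny_r}{(N-1)(V-2)}\le\frac{y_r}{100}.$$

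*Phases have the right length.* Follow label $r+1$ from its last use. During phase $r$,
$$U_{r+1}-U_r=(1+\nu)(t-t_r)-(V-\nu)\delta_{r-M+2}-(\zeta-\nu)\sum_{j=1}^{M-3}\delta_{r-j}+O(y_{r+1}).$$
This fixes both the start of the next handover and $t_{r+1}$, up to $O(y_{r+1})$.

Put $z_p=\delta_p/((\alpha-1)\alpha^pN)$. By (10), $z_r$ is a convex combination of $z_{r-1},\dots,z_{r-M+2}$, plus $O(y_{r+1}/(\alpha^rN))$. Since $z_p=1$ for $p<0$, (13) gives $z_r=1+o(1)$ uniformly in $r$. The phase therefore ends within its allowed length, and the induction is complete.

Each colour is thus used by exactly half of the population forever. The terms $\omega$, $\xi_i$ and $v_i-\bar v$ are all $o(t)$ as $t\to\infty$. So the weight of label $k$ in any player's belief is $\bar v_k/t+o(1)$. This exceeds $1/10$ at the end of each phase of label $k$, and is below $1/100$ at the start of each. Beliefs do not converge. ∎

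## References

[S] The source paper: a manuscript on fictitious play with private histories and a single update per period. Its author and title were not given in the copy available to us.

Arigapudi S, Heller Y, Schreiber A (2023) Heterogeneous noise and stable miscoordination. MPRA Paper 117341.

Becchetti L, Clementi A, Natale E, Pasquale F, Trevisan L (2016) Stabilizing consensus with many opinions. Proceedings of SODA.

Berger U (2008) Learning in games with strategic complementarities revisited. Journal of Economic Theory 143.

Bobkov S, Götze F (1999) Discrete isoperimetric and Poincaré-type inequalities. Probability Theory and Related Fields 114.

Brown GW (1951) Iterative solution of games by fictitious play. In: Activity Analysis of Production and Allocation. Wiley.

Crooks GE (1999) Entropy production fluctuation theorem and the nonequilibrium work relation for free energy differences. Physical Review E 60.

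D'Archivio N (2026) Consensus time in 3-Majority and 2-Choices is determined by the maximum initial opinion density. arXiv:2606.11778.

Diaconis P, Fulton W (1991) A growth model, a game, an algebra, Lagrange inversion, and characteristic classes. Rendiconti del Seminario Matematico, Torino 49.

Ellison G (1997) Learning from personal experience: one rational guy and the justification of myopia. Games and Economic Behavior 19.

Foster DP, Young HP (1998) On the nonconvergence of fictitious play in coordination games. Games and Economic Behavior 25.

Freedman DA (1975) On tail probabilities for martingales. Annals of Probability 3.

Fudenberg D, Kreps DM (1993) Learning mixed equilibria. Games and Economic Behavior 5.

Fudenberg D, Takahashi S (2011) Heterogeneous beliefs and local information in stochastic fictitious play. Games and Economic Behavior 71.

Hofbauer J, Sigmund K (1998) Evolutionary Games and Population Dynamics. Cambridge University Press.

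Hopkins E (1999) Learning, matching, and aggregation. Games and Economic Behavior 26.

Hu S, Soh H, Piliouras G (2023) Heterogeneous beliefs and multi-population learning in network games. arXiv:2301.04929.

Lewis D (1969) Convention: A Philosophical Study. Harvard University Press.

Monderer D, Shapley LS (1996) Fictitious play property for games with identical interests. Journal of Economic Theory 68.

Oyama D, Sandholm WH, Tercieux O (2015) Sampling best response dynamics and deterministic equilibrium selection. Theoretical Economics 10.

Perepelitsa M (2019) Learning by fictitious play in large populations. arXiv:1901.02907.

Robinson J (1951) An iterative method of solving a game. Annals of Mathematics 54.

Sandholm WH (2001) Almost global convergence to p-dominant equilibrium. International Journal of Game Theory 30.

Swenson B, Murray R, Kar S (2018) On best-response dynamics in potential games. SIAM Journal on Control and Optimization 56.

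Young HP (1993) The evolution of conventions. Econometrica 61.
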